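# THE LARGEST SPEEDUP FROM SOFT CONTEXT IN MARGINAL-CERTIFIED DIFFUSION DECODING IS QUADRATIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion decoder can certify a parallel step from marginals alone, by bounding the dependence of its new context over all joint laws with those marginals. The context may be hard, revealing tokens, or soft, giving noisy evidence about them. We determine how many steps soft context can save when the certificates sum to a small constant and the model returns Bayes marginals. Suppose a target over $q$ symbols has any certified decoder with $T$ steps, and with total budget and error at most $\varepsilon$. Then sampling the least confident token for $O(\varepsilon^{-2}T^2\log q\,\log(qT/\varepsilon))$ steps, and completing by argmax, has error at most $24\sqrt\varepsilon$. This holds at every sequence length, and neither the exponent of $T$ nor that of $\log q$ can be lowered. On a family of ternary targets of length $n$, a decoder with one soft step finishes in $O(\sqrt n\log n)$ steps. Certified hard decoders that see the target only through marginals of inverse-polynomial precision need $\Omega(n/\log^2 n)$. On exponentially long binary targets, a nearly quadratic gap holds even against certified hard decoders that know the target.

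## 1 INTRODUCTION

A masked diffusion model returns one marginal distribution for each unresolved position (Sahoo et al., 2024; Nie et al., 2025). Sampling several positions independently ignores their dependence, which the marginals do not reveal. One remedy is to charge each step for the largest dependence that the marginals permit. EB-Sampler bounds this charge for committed tokens (Ben-Hamu et al., 2025). Contextual Commitment, or CoCom, extends it to a reference observation that also retains pending predictions at random (Anonymous, 2027).

This extension is meant to let a decoder use predictions before committing to them. Its authors leave two problems open. One is to carry the guarantee through later predictions, and the other is to choose the order and the update strength together. Behind both lies a more basic question. If a decoder may use any order and any per-position soft evidence, how much faster can it be under the same kind of certificate?

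An example shows why the form of the evidence matters. Take $k$ binary positions, each equal to one with a small probability $\rho$. If several are revealed together, every position beyond the first costs at least $\rho\log2$. A weak signal that multiplies the odds at all $k$ positions by $1\pm k^{-1/2}$ costs only $O(\rho^2)$ in total. Soft context can therefore move every prediction for less than the price of one extra token. It is not obvious that these small movements can shorten the whole generation.

We show that they can, and we find the limit. Throughout, the model returns Bayes marginals and the budget covers the entire generation. The results are the following.

- **A universal limit.** On every target, a fixed rule that commits one token per step matches any certified soft decoder with a nearly quadratic overhead and a square-root loss in error. The soft decoder may know the target and adapt all its choices.
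- **Matching separations.** The quadratic gap occurs at nearly the shortest possible length against black-box hard decoders. It also occurs, at exponential length, against hard decoders that know the target. The dependence on the vocabulary is necessary as well.
- **The role of retention.** For decoders that know the target, random retention saves no steps over single-token commitment, up to a factor of six in error. The speedup needs evidence that is not an erasure.

## 2 Related Work

**Dependence from marginals.** Conditional total correlation accounts for the error of parallel sampling (Wen et al., 2026). Ben-Hamu et al. (2025) and Anonymous (2027) bound it from marginals, and Asadov et al. (2026) examine how far it can vary when the marginals are fixed. These works analyze revealed or randomly retained tokens. We use the worst-case cost of Anonymous (2027), allow arbitrary channels, and optimize over whole decoding strategies. Our one coupling tool is the theorem of Li (2021).

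**Soft and hard context.** Mixed embeddings can improve parallel generation in practice (Hersche et al., 2026; Kawamura et al., 2026). The closest theoretical result is due to Chen and Wang (2026). With approximate oracles, they separate uniform and Gaussian diffusion from masked diffusion, at $\widetilde O(\sqrt n)$ against $\widetilde\Omega(n)$ queries. Their targets have linear entropy, so Lemma 3.4(a) shows that every certified decoder, soft or hard, needs $\Omega(n)$ steps on them. A certified speedup needs a different mechanism. We give two, together with a converse for every target. Our use of random codebooks follows Xun and Price (2026) and Chen and Wang (2026).

**Query complexity.** The last step of our upper bound follows the halving argument for membership queries, which multiplies a certificate size by the logarithm of the number of candidates (Hegedüs, 1995). The new step derives the needed certificate from a dependence budget. Gavinsky et al. (2019) and Ben-David and Blais (2020) showed that many weak observations can be more useful than a few exact ones. Theorem 4.2 adapts the approximate index function of Ben-David and Blais, and stores the answer in the manner of cheat sheets (Aaronson et al., 2016). Corollary 4.3 uses the collision calculation behind the leftover hash lemma (Impagliazzo et al., 1989).

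## 3 Certified Decoding with Soft Context

We first define a certified decoder. We then describe what its budget permits under hard and soft context, and derive a universal hard decoder. Logarithms are natural.

### 3.1 Decoding state and certified steps

Let $Q$ be a target law on $\mathcal V^n$, with $|\mathcal V|=q\ge2$. At step $t$, one forward pass returns the marginals $p_{t,i}$ of $X\sim Q$ given the history. The decoder chooses a channel $W_{t,i}$ for each position. It draws the outputs $Y_{t,i}\sim p_{t,i}W_{t,i}$ independently and adds them to the history. It may use private randomness, which we include in the history.

Conditioning refers to the *reference process*. This process draws $X\sim Q$ once, makes the same choices of channels, and draws $Y_{t,i}\sim W_{t,i}(\cdot\mid X_i)$. The context at a position is thus an accumulated likelihood vector.

Write $\Gamma(p)$ for the joint laws with marginals $p=(p_i)$. The cost of a step is its worst-case total correlation,

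$$
\mathcal D(p,W)=\sup_{Q'\in\Gamma(p)}\mathrm{TC}_{Q'}(Y),\qquad \mathrm{TC}(Y)=D_{\rm KL}\Big(P_Y\,\Big\|\,\prod_iP_{Y_i}\Big). \tag{1}
$$

A step that observes only one position has cost zero.

**Definition 3.1 (Certified decoder).** Let $T\ge1$ and $0<\varepsilon\le1$. A *$(T,\varepsilon)$-decoder* takes at most $T$ steps and outputs a string $\widehat X$, possibly after one more forward pass. Under the reference process it satisfies

$$
\sum_t\mathcal D(p_t,W_t)\le\varepsilon\ \text{ almost surely},\qquad \Pr(\widehat X\ne X)\le\varepsilon .
$$

The true posterior belongs to $\Gamma(p_t)$ at every step. By the chain rule, the divergence from the reference history to the decoder's own history is at most $\varepsilon$. Pinsker's inequality then places the decoder's output within $\varepsilon+\sqrt{\varepsilon/2}$ of $Q$ in total variation.

A decoder is *hard* if each channel reveals its token with some probability $\alpha_{t,i}$ and erases it otherwise. Commitment is the case $\alpha_{t,i}=1$. The reference observation of CoCom is also hard in this sense, and Equation 1 is the quantity that its bound controls. A *soft* decoder may use any channels.

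A decoder is *informed* if its choices may depend on $Q$. It is *black-box with tolerance $\xi$* for a family of targets if its choices and output depend only on the history and on reported marginals. Each reported probability is within a factor $1\pm\xi$ of the true one. The decoder must satisfy Definition 3.1 for every target in the family and every such reporting rule. Draws and costs always use the true marginals.

### 3.2 Dependence in hard context

Call $\delta_i=1-\max_vp_i(v)$ the *deficit* of position $i$. In a hard step, the unlikely outcomes at different positions could all occur together. The certificate must therefore pay for every revealed deficit except one.

**Proposition 3.2 (Retention reduces to sequential decoding).** *If $Q$ has a hard $(T,\varepsilon)$-decoder, then it has an informed decoder that takes $T$ steps, commits at most one token per step, and has reference error at most $6\varepsilon$.*

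Appendix A.1 gives the proof. Under a small total budget, the best hard decoder is essentially a decision tree.

### 3.3 Dependence in soft context

A soft step can touch every position, so counting revealed tokens no longer works. Let $\overline W_i=p_iW_i$, and measure the sensitivity of a channel to token $v$ by

$$
d_i(v)=D_{\rm KL}\big(W_i(\cdot\mid v)\,\big\|\,\overline W_i\big).
$$

The budget limits these sensitivities at every scale of probability.

**Lemma 3.3 (Budget inequality).** *Let $0<\theta\le1$, and let $0\le\mu_i\le p_i$ be measures of total mass $\theta$. Then*

$$
\sum_i\sum_v\mu_i(v)\,d_i(v)\le\mathcal D(p,W)+\theta\log\frac{4eq}{\theta}. \tag{2}
$$

At $\theta=1$, this bounds the information gained in a step. At $\theta$ near $\varepsilon/T$, it bounds the total sensitivity outside a rare set of tokens. The two choices give two properties of the target itself.

**Lemma 3.4 (Structure of a decodable target).** *Suppose $Q$ has a $(T,\varepsilon)$-decoder, and put*

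$$
\delta=\frac{\varepsilon^{3/2}}{6T\log(4eqT/\varepsilon)} .
$$

*(a) For every $K>0$, $\ \Pr\big(Q(X)<e^{-K}\big)\le\varepsilon+2T\log(4eq)/K$.*

*(b) For every random variable $Z$ jointly distributed with $X$,*

$$
\mathbb E\big[1-\max_xQ(x\mid Z)\big]\le\Pr\big(\text{some marginal of }Q(\cdot\mid Z)\text{ has deficit above }\delta\big)+5\sqrt\varepsilon .
$$

Part (b) is the main step. For a general target, confidence at each position identifies the whole string only when the deficits are of order $1/n$. For a target with a fast soft decoder, deficits of order $1/(T\log T)$ suffice at fixed $q$ and $\varepsilon$. This holds however the side information was obtained.

### 3.4 A universal hard decoder

*Least-confident-first* repeats one operation. It selects a position of largest deficit and commits a sample from its marginal. After $N$ steps, it fills all remaining positions with their argmax tokens. Every step has cost zero.

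**Theorem 3.5 (Quadratic simulation).** *If $Q$ has a $(T,\varepsilon)$-decoder, which may be soft and informed, then least-confident-first with*

$$
N=\Big\lceil 72\,\varepsilon^{-2}\,T^2\log(4eq)\log\frac{4eqT}{\varepsilon}\Big\rceil
$$

*steps has reference error at most $24\sqrt\varepsilon$. Its output is within $24\sqrt\varepsilon$ of $Q$ in total variation. Both claims remain true when its choices use reports of tolerance $1/4$.*

*Proof sketch.* While some deficit exceeds $\delta$, each step has probability at least $\delta/2$ of producing a token other than the argmax. Such a token at least halves the probability of the history. Lemma 3.4(a) limits the number of halvings. Once all deficits are at most $\delta$, Lemma 3.4(b) shows that the argmax completion is usually correct. Appendix A.4 gives the details. □

**Scope and limitations.** We assume a model that interprets soft evidence by Bayes' rule. The results cover CoCom's reference observation, but say nothing about how a frozen network responds to its interpolated embeddings. Our budget is summed over steps, whereas CoCom fixes a budget per step. Both hard and soft decoders may finish with an uncharged completion, whose error is counted in Definition 3.1. The lower bounds below concern certified decoders only.

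## 4 Separations

We now show that the exponents in Theorem 3.5 are exact at constant error. Each soft decoder below has budget and error tending to zero, while the hard decoders are allowed $1/10$. The letter $c$ denotes a positive absolute constant.

### 4.1 Black-box decoders

**Theorem 4.1 (From nearly linear to square root).** *Fix $b\ge4$. For all large $n$, there is a family of targets on $\{0,\pm1\}^n$ with the following properties at tolerance $n^{-b}$.*

1. *A black-box soft decoder takes $O(\sqrt n\log n)$ steps, has total cost at most $n^{-5}$, and has reference error zero. Only its first step is soft.*
2. *Every black-box hard $(T,1/10)$-decoder has $T\ge cn/\log^2n$.*

Committing all $n$ tokens one by one always works. A quadratic gap therefore cannot occur at a substantially shorter length.

*Proof sketch.* The target is generated by a chain of keys of doubling length. Each key shows where to read the next one cheaply, but the start of the chain is hidden by a cyclic shift. Positions read without knowledge of the shift look independent. One duplicated token marks the shift, and a weak soft step on all positions exposes it through the response of the marginals. See Appendix A.5. □

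### 4.2 Informed decoders

In Theorem 4.1, soft context helps the decoder find a good order. That lower bound uses the absence of exploratory forward passes on other contexts. The next target has no good order at all, so exploration cannot help.

**Theorem 4.2 (No hard order suffices).** *For all large $\ell$, there is a binary target of length $\ell^3+\ell\,2^{\ell^3}$ with the following properties.*

1. *It has a soft $(O(\ell\log\ell),o(1))$-decoder.*
2. *Every informed hard $(T,1/10)$-decoder has $T\ge c\ell^2/\log\ell$, even with exact marginals.*

*Proof sketch.* A sparse address is followed by a table indexed by sign vectors. A row identifies the whole string if its index is slightly correlated with the address. Weak evidence at all address positions supplies such an index. Exact readings of the few positions that a hard decoder can afford do not. See Appendix A.6. □

### 4.3 Vocabulary size

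A large vocabulary gives soft context a further advantage. Random hashes of several high-entropy tokens are nearly independent under every coupling.

**Corollary 4.3 (The vocabulary factor).** *Fix $b\ge4$, let $n$ be large, and let $m$ be an integer with $6\log n\le m\le\sqrt n$. There is a family of targets of length at most $n^2$ over $q=3^{m+1}$ symbols with the following properties at tolerance $n^{-b}$. It has a black-box soft $(T,o(1))$-decoder with $T\log q=O(\sqrt n\log n)$. Every black-box hard decoder with budget and error $1/10$ needs at least $cn/\log^2n$ steps.*

Hard decoding thus needs $(T\log q)^2$ steps on this family, up to factors polylogarithmic in $T\log q$.

## 5 Conclusion and Future Work

With Bayes marginals and a small total dependence budget, the largest speedup from soft context is quadratic, up to logarithmic factors. Least-confident-first comes within this overhead of every choice of order, channel and strength. Two questions remain open. We do not know whether a polynomial gap against informed hard decoders is possible at polynomial length. We also do not know whether the final completion in Theorem 3.5 can itself be certified without a dependence on length.

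## A Theoretical Details and Proofs

Probabilities refer to the reference process unless another process is named. We write $\mathcal D_t$ for the cost of step $t$, and say that a hard decoder *reads* a position when it first reveals it. A decoder that stops early is padded with constant channels.

### A.1 Cost of a hard step

**Proof of Proposition 3.2.** For each position choose a set of tokens $A_i$ whose probability $a_i$ satisfies $\delta_i/3\le a_i\le1/2$. If $\delta_i\le1/2$, take all tokens except the argmax, so that $a_i=\delta_i$. Otherwise every atom is below $1/2$. Take an atom of mass at least $1/3$ if there is one. If there is none, add atoms until their mass lies in $[1/3,2/3)$, and pass to the complement if necessary.

Couple the tokens through a uniform $V\in[0,1]$ so that $X_i\in A_i$ exactly when $V\le a_i$. Let $E_i$ be the indicator of this event. If $a_i\le a_j$, then $E_i=1$ forces $E_j=1$, so

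$$
I(E_i;E_j)\ge a_i\log(1/a_j)\ge a_i\log2 .
$$

Let $R$ be the random revealed set, and let $i^*$ maximize $a_i$ over $R$. The retention events are independent of each other and of $X$, so $\mathrm{TC}(Y)=\mathbb E_R\mathrm{TC}(X_R)$. Data processing and the chain rule, starting from $i^*$, give

$$
\mathcal D\ge\log2\cdot\mathbb E_R\sum_{i\in R\setminus\{i^*\}}a_i . \tag{3}
$$

The sequential decoder maintains a simulated history and computes its marginals from $Q$. At each step it draws $R$, reads only $i^*$, and records the argmax at the other positions of $R$. Couple it with the original decoder using the same $X$ and the same randomness. The histories agree until one of the recorded tokens is wrong. By Equation 3, this has probability at most $(3/\log2)\,\mathbb E\sum_t\mathcal D_t<5\varepsilon$. Adding the original error proves the claim. □

### A.2 Budget inequality

We use the following theorem of Li (2021, Corollary 9). Any finite family of distributions has a coupling whose entropy exceeds that of their majorization meet by at most $\log4$. The meet of distributions on $q$ symbols has at most $q$ atoms. Such distributions therefore have a coupling of entropy at most $\log(4q)$.

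**Proof of Lemma 3.3.** Let $V=(V_i)$ be such a coupling of the laws $\mu_i/\theta$. Let $J=V$ with probability $\theta$ and $J=*$ otherwise. Then

$$
H(J)\le\theta\log(e/\theta)+\theta\log(4q).
$$

If $J=V$, set $X_i=V_i$. If $J=*$, draw the $X_i$ independently from $(p_i-\mu_i)/(1-\theta)$. The resulting law belongs to $\Gamma(p)$, and the outputs $Y_i$ are independent given $J$. Hence

$$
\sum_iI(J;Y_i)=\mathrm{TC}(Y)+I(J;Y)\le\mathcal D+H(J).
$$

Finally, $I(J;Y_i)=\mathbb E\,D_{\rm KL}(P_{Y_i\mid J}\|\overline W_i)$. Dropping the nonnegative term with $J=*$ leaves $\sum_v\mu_i(v)d_i(v)$. □

### A.3 Structure of a decodable target

**Proof of Lemma 3.4(a).** Given the history, the information that a step carries about $X$ is at most $\sum_iI(X_i;Y_i)$. Lemma 3.3 with $\theta=1$ bounds this by $\mathcal D_t+\log(4eq)$. Thus $I(X;\widehat X)\le T\log(4eq)+\varepsilon$.

Let $E$ be the event that $\widehat X=X$ and $Q(X)<e^{-K}$. If $X$ and $\widehat X$ were independent, $E$ would have probability at most $e^{-K}$. Data processing gives

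$$
K\Pr(E)\le I(X;\widehat X)+\log2\le2T\log(4eq).
$$

Adding $\Pr(\widehat X\ne X)$ proves the claim. □

**Proof of Lemma 3.4(b).** We will run the decoder on strings outside the support of $Q$. Define its marginals and choices arbitrarily on null histories. Let it switch to constant channels before any step that would take its total cost above $\varepsilon$. This changes the reference process only on a null set, and the budget now holds on every history.

*Step 1: clipping the channels.* Put $\lambda=\log(4eqT/\varepsilon)$ and $\theta=\varepsilon/(3T\lambda)$. Then

$$
\theta\log(4eq/\theta)=\theta\big(\lambda+\log(3\lambda)\big)\le\varepsilon/T .
$$

At each history, let $\mu_i$ be the part of $p_i$ of mass $\theta$ on which $d_i$ is largest, splitting an atom if needed. Let $s_i$ be the smallest value of $d_i$ on the support of $\mu_i$. Define

$$
\widetilde W_i(\cdot\mid v)=\begin{cases}W_i(\cdot\mid v),&d_i(v)\le s_i,\\ \overline W_i,&d_i(v)>s_i.\end{cases}
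$$

Every token $v$ now satisfies $D_{\rm KL}(\widetilde W_i(\cdot\mid v)\|\overline W_i)\le s_i$. Lemma 3.3 gives $\theta\sum_is_i\le\mathcal D_t+\varepsilon/T$. Along every history, therefore,

$$
\sum_{t,i}s_{t,i}\le\frac{2\varepsilon}{\theta}=6T\lambda=:S. \tag{4}
$$

The *clipped run on a string $x$* draws $Y_{t,i}\sim\widetilde W_{t,i}(\cdot\mid x_i)$. It uses the original functions of the history for its marginals, choices and output. Write $\mathsf P^x$ for its law.

Tokens with $d_i(v)>s_i$ have $\mu_i(v)=p_i(v)$. By the chain rule and Lemma 3.3, the divergence from the reference process to the clipped run on $X\sim Q$, taken jointly with $X$, is

$$
\mathbb E\sum_{t,i}\ \sum_{v:\,d_{t,i}(v)>s_{t,i}}p_{t,i}(v)\,d_{t,i}(v)\le2\varepsilon .
$$

By Pinsker's inequality, the clipped run on $X$ outputs $X$ with probability at least $1-\varepsilon-\sqrt\varepsilon\ge1-2\sqrt\varepsilon$.

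*Step 2: changing the input.* Fix strings $x,x^*$, and let $D$ be the set of positions where they differ. Put $\sigma_D=\sum_t\sum_{i\in D}s_{t,i}$. Consider a third run that draws from $\overline W_{t,i}$ on $D$, and from the common clipped channel output elsewhere.

Fix $u>0$. Stop each run just before a step that would take the accumulated value of $\sigma_D$ above $u$. This is a valid stopping rule because $s_{t,i}$ is known before the outputs of step $t$. The stopped runs on $x$ and on $x^*$ each have divergence at most $u$ from the stopped third run. They are thus within $\sqrt{2u}$ of each other in total variation. If they agree and were not stopped early, the full runs agree. Hence

$$
\mathrm{TV}(\mathsf P^x,\mathsf P^{x^*})\le\sqrt{2u}+\mathsf P^{x^*}(\sigma_D>u). \tag{5}
$$

*Step 3: using the side information.* Fix a value of $Z$ for which all deficits are at most $\delta$. Let $x^*$ be the string of argmax tokens, and draw $x\sim Q(\cdot\mid Z)$. The run on $x^*$ is independent of $x$, and each position belongs to $D$ with probability at most $\delta$. Equation 4 gives $\mathbb E\sigma_D\le\delta S=\varepsilon^{3/2}$ for this run. With $u=\varepsilon$, Markov's inequality bounds the average of Equation 5 by $3\sqrt\varepsilon$.

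The clipped run on $x^*(Z)$ therefore outputs $X$ with probability at least

$$
1-5\sqrt\varepsilon-\Pr(\text{some deficit exceeds }\delta).
$$

Its output is independent of $X$ given $Z$. Its success probability is thus at most $\mathbb E\max_xQ(x\mid Z)$. □

### A.4 Quadratic simulation

**Proof of Theorem 3.5.** The deficit equals $\min_v\sum_{v'\ne v}p_i(v')$. Reports of tolerance $1/4$ determine it within a factor $1\pm1/4$. The selected position therefore has at least half the largest deficit.

Put $K=2T\log(4eq)/\sqrt\varepsilon$, so that $N\ge6K/\delta$. By Lemma 3.4(a), $Q(X)\ge e^{-K}$ except with probability $2\sqrt\varepsilon$.

Call a step a *miss* if its token differs from the true argmax. That token has conditional probability at most $1/2$. The probability of all tokens read is at least $Q(X)$. On the event $Q(X)\ge e^{-K}$, there are consequently at most $K/\log2\le3K/2$ misses.

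Let $\nu$ be the first time at which all deficits are at most $\delta$. Before $\nu$, every step is a miss with conditional probability at least $\delta/2$. Continue the miss indicators after $\nu$ with independent Bernoulli$(\delta/2)$ variables. Their sum over $N$ steps dominates a binomial variable of mean $N\delta/2\ge3K$. Chebyshev's inequality gives

$$
\Pr(\nu>N)\le2\sqrt\varepsilon+\frac{4}{3K}\le3\sqrt\varepsilon .
$$

Let $M_t$ be the largest atom of the posterior after $t$ steps. Apply Lemma 3.4(b) to the history at time $\nu\wedge N$. Since $M_t$ is a submartingale,

$$
\mathbb E(1-M_N)\le\mathbb E(1-M_{\nu\wedge N})\le8\sqrt\varepsilon .
$$

When $M_N\ge2/3$, the reported argmax tokens spell this atom. The reference error is thus at most $3\,\mathbb E(1-M_N)\le24\sqrt\varepsilon$. Each step observes one position, so the decoder's own history has exactly the reference law. The total variation bound follows. □

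### A.5 Separation for black-box decoders

We prove Theorem 4.1. Put $\rho=n^{-1/2}\log n$. The *ideal law* $P$ has independent tokens, with probabilities $1-\rho,\rho/2,\rho/2$ for $0,+1,-1$.

**Construction.** Let $\ell_0=\lceil\log^2n\rceil$ and $\ell_j=2^j\ell_0$. Let $L$ be the largest integer with $\sum_{j\le L}\lceil16\ell_j/\rho\rceil\le n-1$. Divide positions $1,\dots,n-1$ into consecutive blocks $B_0,\dots,B_L$. Give $B_j$ size $\lceil16\ell_j/\rho\rceil$ for $j<L$, and give $B_L$ the remainder. Then

$$
16\ell_j\le\rho|B_j|\le50\ell_j,\qquad L=O(\log n),\qquad \ell_L=O(\rho n).
$$

The keys $\kappa_j\in\{0,1\}^{\ell_j}$ are independent and uniform. Each token is the product of a support bit and a sign, both read from fixed tables. We draw the tables at random. For every key prefix $(\kappa_0,\dots,\kappa_j)$, independently draw the following *level-$j$ variables*:

- uniform signs for all positions of $B_j$;
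- Bernoulli$(\rho)$ support bits for $B_{j+1}$, if $j<L$;
- Bernoulli$(\rho)$ support bits for $B_0$, if $j=0$.

Finally set $X_0=X_1$, and call these two positions the *twins*. The target $Q_g$ is the law of this string after a cyclic shift by $g\in\mathbb Z_n$. All targets share the same tables, which every decoder may know.

With probability $1-o(1)$, the tables have two properties.

**(P1)** Fix $j$, a prefix $\kappa_{<j}$, and a partial assignment of the level-$j$ variables with ideal probability $\pi\ge2^{-\ell_j/2}$. The fraction of keys $\kappa_j$ that satisfy it is $\pi(1\pm2^{-\ell_0/8})$.

The number of such keys is binomial with mean at least $2^{\ell_0/2}$. Chernoff's bound gives failure probability at most $2\exp(-2^{\ell_0/4}/3)$. This survives a union bound over the $e^{O(n)}$ choices.

**(P2)** The tokens in $B_0$ determine $\kappa_0$. For $j\ge1$ and every prefix $\kappa_{<j}$, the block $B_j$ has at least $4\ell_j$ nonzero positions, and the first $4\ell_j$ of their signs determine $\kappa_j$.

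Two values of $\kappa_0$ collide on $B_0$ with probability at most $(1-\rho)^{|B_0|}\le e^{-16\ell_0}$, and there are at most $4^{\ell_0}$ pairs. For $j\ge1$ there are fewer than $2^{\ell_j}$ prefixes. For each, the support is too small with probability at most $e^{-4\ell_j}$, and some pair of keys collides with probability at most $2^{2\ell_j-4\ell_j}$. A union bound proves (P2).

Fix tables with both properties. Call a partial assignment $z$ of tokens *clean for $g$* if it avoids the shifted twins, and its restriction to each shifted block $B_j$ has ideal probability at least $2^{-\ell_j/8}$. Restrictions of a clean assignment are clean.

Let $z'$ extend a clean assignment by at most two tokens, without including both twins. Then $z'$ fixes level-$j$ variables of ideal probability at least $2^{-\ell_j/8-\ell_{j+1}/8}(\rho/2)^2\ge2^{-\ell_j/2}$. Average over $\kappa_L,\kappa_{L-1},\dots,\kappa_0$ in turn and apply (P1). This gives

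$$
Q_g(z')=P(z')\big(1\pm n^{-\omega(1)}\big). \tag{6}
$$

**The soft decoder.** In the first step, apply to every position the channel

$$
W(y\mid x)=\tfrac12\big(1+\gamma y|x|\big),\qquad y\in\{\pm1\},\quad\gamma=n^{-3}.
$$

Its cost is at most $\sum_iI(X_i;Y_i)\le n\gamma^2=n^{-5}$. The likelihood is proportional to

$$
\Lambda=\prod_i(1+\gamma Y_i|X_i|)=1+\gamma\sum_iY_i|X_i|+O(n^2\gamma^2).
$$

For every fixed $Y$, taking moments under $Q_g$, we obtain

$$
\mathbb E\big[|X_i|\,\big|\,Y\big]-\mathbb E|X_i|=\frac{\mathrm{Cov}(|X_i|,\Lambda)}{\mathbb E\Lambda}=\gamma\sum_{i'}Y_{i'}\,\mathrm{Cov}(|X_i|,|X_{i'}|)+O(n^2\gamma^2).
$$

By Equation 6, $\mathbb E|X_i|=\rho\pm n^{-\omega(1)}$. The covariance is $\rho(1-\rho)\pm n^{-\omega(1)}$ on the diagonal and between the twins, and has size $n^{-\omega(1)}$ otherwise. Since $n^2\gamma^2=o(\gamma\rho)$, the statistic

$$
\frac{\big|\Pr(X_i\ne0\mid Y)-\rho\big|}{\gamma\rho(1-\rho)}
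$$

is within $o(1)$ of $0$ or $2$ at the twins, and within $o(1)$ of $1$ elsewhere. Reports of tolerance at most $n^{-4}$ change it by $o(1)$. The second forward pass therefore identifies $g$.

The decoder now commits one token per step. It reads $B_0$ to learn $\kappa_0$. For $j=1,\dots,L$, the keys already known locate the support of $B_j$, and $4\ell_j$ readings determine $\kappa_j$. The posterior is then a point mass. The number of steps is at most $1+|B_0|+8\ell_L=O(\sqrt n\log n)$.

**The hard lower bound.** Suppose $T\le cn/\log^2n$, and put $K=\lceil2cn/\log^2n\rceil$. On a clean history, report the ideal marginal at each unread position. Equation 6 shows that this is admissible. Report the truth in all other cases. Order the readings within each step by position.

First consider the ideal run, in which tokens come from $P$ and all reports are ideal. Truncate it after $K$ readings. This run does not depend on $g$. For uniform $g$, it reads a twin with probability at most $2K/n$. One ideal token has entropy at most $\rho\log n$. The expected surprisal of the readings in the shifted block $B_j$ is therefore at most

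$$
\frac{K|B_j|}{n}\,\rho\log n\le\frac{50K\ell_j\log n}{n}.
$$

Apply Markov's inequality and sum over the $O(\log n)$ blocks. The truncated ideal run is clean for $g$ with probability $1-O(c)-o(1)$. Fix a shift $g$ for which this holds.

For fixed private randomness and retention coins, the truncated ideal run is a decision tree. The real run on $Q_g$ reaches a clean leaf exactly when $X$ agrees with that leaf. By Equation 6, the truncated real run is also clean with probability $1-O(c)-o(1)$.

At a clean history, every unread position has deficit in $[\rho/2,1/2]$. Let $r_t$ be the number of readings in step $t$. Equation 3 gives

$$
\mathbb E\sum_{t:\ \text{step }t\text{ starts clean}}(r_t-1)_+\le\frac{2}{\rho\log2}\cdot\frac1{10}=O(\sqrt n).
$$

If the first $K$ readings are clean and another follows, this sum exceeds $K-T\ge cn/\log^2n$. That event has probability $o(1)$. The full run thus ends at a clean history with probability $1-O(c)-o(1)$.

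By Equation 6, a clean history is consistent with at least $\frac12\,2^{(7/8)\sum_j\ell_j}$ key sequences. They are equally likely, and (P2) shows that they give distinct strings. The output is then correct with probability $o(1)$. For small $c$, the total success probability is below $9/10$, a contradiction. □

### A.6 Separation for informed decoders

We prove Theorem 4.2. Put $k=\ell^3$, $\rho=1/\ell$ and $\Delta=4\ell\sqrt{\log\ell}$. The ideal law is now $P=\mathrm{Bernoulli}(\rho)^{\otimes k}$.

**Construction.** For each of the $M=2^\ell-1$ nonzero keys $\kappa\in\{0,1\}^\ell$, draw an address $a(\kappa)\sim P$ independently. A row $y\in\{\pm1\}^k$ is *active* for an address $a$ if

$$
\sum_iy_i(a_i-\rho)\ge\Delta .
$$

The string for $\kappa$ consists of $a(\kappa)$, followed by $\ell$ bits for each row. These bits equal $\kappa$ in active rows and zero in all other rows. The target $Q$ is the law of this string for a uniform key. We show that each part of the theorem holds with probability $1-o(1)$ over the addresses.

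**The soft decoder.** Let $\gamma=k^{-1/2}$. Let $r$ be the least odd integer above $C\ell\log\ell$, for a large constant $C$. For $r$ steps, apply $W(y\mid x)=(1+\gamma yx)/2$ to every address position. Give up before any such step at which an address marginal $p_i=\Pr(a_i=1\mid\text{history})$ exceeds $3\rho$. Otherwise let $y_i$ be the majority of the $r$ outputs at position $i$, and read row $y$ in $\ell$ single-token steps. If this row is active, the posterior becomes a point mass.

*Cost.* The likelihood ratio at one position is

$$
\frac{W(y\mid x)}{\overline W_i(y)}=1+(x-p_i)\psi_i(y),\qquad\psi_i(y)=\frac{\gamma y}{1+\gamma yp_i}.
$$

Under $\overline W_i$, the function $\psi_i$ has mean zero and second moment at most $2\gamma^2$. For any coupling and any nonempty $A\subseteq[k]$, we have $|\mathbb E\prod_{i\in A}(X_i-p_i)|\le2\max_ip_i\le6\rho$. Orthogonality gives

$$
\mathrm{TC}(Y)\le\chi^2\Big(P_Y\Big\|\prod_i\overline W_i\Big)=\sum_{A\ne\varnothing}\Big(\mathbb E\prod_{i\in A}(X_i-p_i)\Big)^2\prod_{i\in A}\mathbb E\psi_i^2\le36e^2\rho^2 .
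$$

The total cost is $O(r\rho^2)=o(1)$.

*Finding an active row.* Ignore the rule for giving up, and average over the addresses. The selected address then has law $P$. If $a_i=0$, the majority $y_i$ has mean zero. If $a_i=1$, its mean is $\Omega(\gamma\sqrt r)$. Indeed, the derivative of this mean at bias $u\le\gamma$ is

$$
r\binom{r-1}{(r-1)/2}2^{1-r}(1-u^2)^{(r-1)/2}=\Omega(\sqrt r).
$$

The score $\sum_iy_i(a_i-\rho)$ has mean $\Omega(k\rho\gamma\sqrt r)=\Omega(\sqrt{r\ell})$, which is at least $2\Delta$ for large $C$. Its terms are independent, and its variance is at most $k\rho=\ell^2$. By Chebyshev's inequality, row $y$ is active with probability $1-O(1/\log\ell)$.

*Giving up.* Let $\mathbf Y$ denote all outputs of the $r$ steps, again ignoring the rule for giving up. Let $\eta_i$ be the total variation distance between the laws of $(a_i,\mathbf Y)$ under $Q$ and under $P$. The first law is an average of $M$ independent random measures whose mean is the second. Their expected $\chi^2$ divergence is at most

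$$
\frac2M\Big(1+\rho\big((1+\gamma^2)^r-1\big)\Big)^{k-1}\le\frac{2e^{2\rho r}}{M}=\ell^{O(1)}2^{-\ell}.
$$

Here the noiseless coordinate contributes the factor $2$. Each other coordinate contributes at most $1+\rho\,\chi^2(W_1^{\otimes r}\|W_0^{\otimes r})$, where $W_x=W(\cdot\mid x)$. Thus $\mathbb E\eta_i\le\ell^{O(1)}2^{-\ell/2}$.

Under $P$, the odds at a position grow by at most $(1+\gamma)^r=1+o(1)$, so its posterior stays below $2\rho$. Let $E$ be the event that its posterior under $Q$ exceeds $3\rho$ at a given step. Then

$$
3\rho\,Q(E)\le Q(E,a_i=1)\le2\rho\,P(E)+\eta_i\le2\rho\,Q(E)+2\eta_i .
$$

Hence $Q(E)\le2\eta_i/\rho$. Summing over positions and steps shows that the expected probability of giving up is $o(1)$. Markov's inequality over the addresses completes part 1.

**The hard lower bound.** Call a partial assignment $z$ of the address *light* if it fixes at most $\ell^2/2$ positions and $P(z)\ge2^{-\ell/2}$. It contains at most $\ell/2$ ones, so its positions contribute at most $\ell$ to the score of any row. Bernstein's inequality for the other positions gives

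$$
P(y\text{ is active}\mid z)\le\exp\Big(-\frac{(\Delta-\ell)^2}{2\ell^2+2\Delta/3}\Big)\le\ell^{-4}.
$$

With probability $1-o(1)$, the following hold for all light $z$ and all rows $y$:

- the number of keys consistent with $z$ is $(1\pm1/\ell)MP(z)$;
- at most $2\ell^{-4}MP(z)$ of these keys activate $y$;
- all addresses are distinct.

Each of the first two statements fails with probability $\exp(-\Omega(\ell^{-4}2^{\ell/2}))$ by Chernoff's bound, and there are at most $6^k$ pairs $(z,y)$. The third fails with probability at most $4^\ell e^{-\ell^2}$.

Suppose a hard $(T,1/10)$-decoder has $T\le c\ell^2/\log\ell$. Apply Proposition 3.2 and fix the randomness. We obtain a decision tree of depth $T$ that identifies $X$ with probability at least $2/5$.

Replace every answer from the table by zero. The new tree reads only address positions. Under $P$, the expected surprisal of its leaf is at most $T\rho\log(e/\rho)\le2c\ell$. The leaf is therefore light with probability at least $1-6c$. By the first property, it is light with probability at least $1-6c-o(1)$ under $Q$.

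The path to a light leaf queries at most $T$ rows. By the first two properties, a fraction $O(T\ell^{-4})=o(1)$ of the keys at this leaf activate one of them. For all other keys, the original tree follows the same path and returns the same string. That string is correct for at most one of the $\Omega(2^{\ell/2})$ keys at the leaf. The success probability is at most $6c+o(1)$, which is below $2/5$ for small $c$. □

### A.7 Vocabulary size

**Proof of Corollary 4.3.** Start from the family in Appendix A.5, and identify its symbols with $\mathbb F_3$. After its first step, the soft decoder reads in $L+1$ stages of fixed sizes. The positions of a stage are known when it begins. Divide each stage into batches of at most $w=\lfloor m/2\rfloor$ positions. The number of batches is

$$
J=O(\sqrt n\log n/m+\log n)=O(\sqrt n\log n/m).
$$

Draw independent uniform masks $U_1,\dots,U_J\in\mathbb F_3^m$, and set $U_0=0$. The new target has a token $(U_j,X_i)$ for every position $i$ and every $0\le j\le J$. Its length is $n(J+1)\le n^2$.

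The soft decoder performs its first step on the copy with $j=0$. For batch $j$, it applies the channel

$$
(u,x)\longmapsto\big(h,\ x+\langle h,u\rangle\big),\qquad h\text{ uniform in }\mathbb F_3^m,
$$

to the required positions of copy $j$. In the next step it commits one token of that copy. This reveals $U_j$, and with it every symbol of the batch. After $1+2J$ steps, all masks and keys are known.

To bound the cost, take two independent draws from any coupling of the batch marginals. Let $u_i$ and $u_i'$ be their mask components at position $i$. Each is uniform, because copy $j$ has not been observed before. At a position with $u_i\ne u_i'$, the two hashes agree with probability exactly $1/3$ over $h$. Computing the collision probability of the output therefore gives

$$
1+\chi^2(P_Y\|\mathrm{Unif})\le\mathbb E\,3^{\#\{i:\,u_i=u_i'\}}\le1+w\,3^{w-m}.
$$

Total correlation is at most the divergence to any product law, so the step costs at most $w3^{w-m}$. The total cost is at most $n^{-5}+Jm3^{-m/2}=o(1)$.

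Conversely, a hard decoder for the new family yields one for the original family. The simulator draws the masks itself, and reads $X_i$ whenever any copy of it is revealed. These retention events are independent across $i$. Hard observations leave the masks independent of the symbols, so the simulator can form admissible reports from its own.

The simulator's cost is no larger than that of the given decoder. Any coupling of the symbols lifts to a coupling of the tokens, with equal symbols across copies and independent masks drawn from their posterior. The simulator's observations are functions of disjoint groups of the lifted observations, and grouping and data processing cannot increase total correlation. Theorem 4.1 now gives the lower bound. □
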